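# Equivariant Normalizing Flows for Proper Group Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

An equivariant normalizing flow can represent a symmetric density only if some equivariant diffeomorphism carries the prior to it. Bose, Brubaker and Kobyzev proved that such a map exists for smooth densities of equal mass when the group and the manifold are compact, and left the non-compact case open. We solve the problem for every proper action of a Lie group $G$ on a connected manifold $M$. Two positive invariant densities are related by an equivariant isotopy if and only if they have the same covolume and the same ends of finite covolume in $M/G$. We also determine which values these invariants take. The modular function of $G$ enters the answer: a region with non-unimodular stabilizer behaves as if its volume were infinite, even when its quotient is compact. The map has optimal Hölder regularity, being $C^{k+1,\alpha}$ for $C^{k,\alpha}$ densities. In particular, any two positive Hölder probability densities invariant under a group of isometries of a connected Riemannian manifold are related by an equivariant diffeomorphism.

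## 1 Introduction

Symmetry is among the most useful kinds of prior knowledge about a distribution. Normalizing flows can encode it exactly, because an equivariant diffeomorphism sends an invariant prior to an invariant density (Köhler et al., 2020). Equivariance also restricts the available maps, so some invariant targets might be out of reach of every architecture.

Bose et al. (2021) excluded this possibility for compact groups acting on closed orientable manifolds. Their proof uses compactness twice: it averages over the group, and it integrates a vector field on the manifold. On a non-compact space, trajectories can escape in finite time. For a non-compact group, the average may diverge and the total mass is infinite. Their proof also treats only smooth densities. Which invariant densities can be reached without these assumptions, and how regular is the map?

**Present work.** We answer both questions for proper actions. These include all actions of compact Lie groups and all closed groups of isometries, such as the closed subgroups of $E(n)$. Our contributions are as follows:

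- We give a necessary and sufficient condition for two invariant densities to be equivariantly isotopic, and list all equivalence classes. No compactness, orientability or unimodularity is assumed, and $M/G$ may have infinitely many ends.
- We show that the map gains one full derivative over the densities in Hölder spaces.
- We deduce existence for probability densities under arbitrary groups of isometries. We also show that $G$-residual flows without padding can match a target exactly on any ball.
- We show by example that properness cannot be dropped, even on a closed surface.

## 2 Background and Preliminaries

### 2.1 Densities and Equivariant Isotopies

Throughout, $M$ is a connected, second countable smooth manifold of positive dimension without boundary. The group $G$ is a second countable Lie group, possibly disconnected or discrete, with a fixed left Haar measure $dg$. Open subgroups carry the restricted measure.

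We fix $r\in(0,\infty]$ that is not an integer. For $r=k+\alpha$ with $0<\alpha<1$, the class $C^r$ means locally $C^{k,\alpha}$. A *density* is locally of the form $f(x)|dx|$. It is a *volume density* if $f>0$.

**Definition 2.1.** An *equivariant $C^{r+1}$ isotopy* is a $C^{r+1}$ map $(t,x)\mapsto\phi_t(x)$ on $[0,1]\times M$ such that $\phi_0=\mathrm{id}$ and each $\phi_t$ is an equivariant diffeomorphism. It *carries $\mu$ to $\nu$* if $(\phi_1)_*\mu=\nu$. It is *supported* in a closed set $S$ if each $\phi_t$ is the identity outside $S$.

Isotopies can be composed and inverted, so they define an equivalence relation on $C^r$ densities. Isotopies supported in a locally finite family of disjoint closed sets glue to one isotopy, since each maps its own set onto itself.

### 2.2 Proper Actions

A smooth action is *proper* if $(g,x)\mapsto(gx,x)$ is a proper map. A set is *cocompact* if it equals $GC$ for a compact set $C$. For proper actions, cocompact sets are closed and the following standard facts hold (Palais, 1961; Bourbaki, 2004, Ch. VII).

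1. Invariant open covers admit smooth invariant partitions of unity. If a cocompact set $L$ lies in an invariant open set $U$, some smooth invariant $\chi:M\to[0,1]$ equals $1$ near $L$ and has cocompact support in $U$.
2. There is a *cutoff*: a smooth function $c\ge0$ with $\int_G c(g^{-1}x)\,dg=1$ for all $x$, whose support meets each cocompact set in a compact set.
3. Every invariant neighbourhood of an orbit contains a *tube* around that orbit. A tube is an invariant open set equivariantly diffeomorphic to $G\times_Q\mathbb R^d$, where the compact subgroup $Q$ acts orthogonally on $\mathbb R^d$.

### 2.3 Covolume and Ends

**Regions.** A *core* is a cocompact smooth submanifold with boundary of codimension zero, possibly empty. Every cocompact set lies in the interior of a core: take $\{\chi\ge a\}$ for a regular value $a\in(0,1)$. We can therefore fix an exhaustion of $M$ by cores $K_i$, with $K_0=\emptyset$ and $K_i\subset\operatorname{int}K_{i+1}$.

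A *region* is a connected component $W$ of the complement of a core. In particular, $M$ is a region. The stabilizer $G_W=\{g:gW=W\}$ is an open subgroup that acts properly on $W$. We call $W$ *unimodular* if $G_W$ is unimodular.

**Definition 2.2.** For a unimodular region $W$ and an invariant density $\beta$, put $I_W(\beta)=\int_W c\beta$, where $c$ is a cutoff for the action of $G_W$ on $W$. The *covolume* of a region under an invariant volume density $\mu$ is

$$
\operatorname{vol}_\mu(W)=\begin{cases}I_W(\mu)&\text{if $W$ is unimodular,}\\ \infty&\text{otherwise.}\end{cases}
$$

The choice of $c$ does not matter (§A.1). For compact $G$, the covolume is the mass of $W$ divided by the Haar measure of $G_W$. For a free action of a discrete group with counting measure, it is the mass of a fundamental domain.

**Ends.** An *end* is a decreasing sequence $GW_1\supset GW_2\supset\cdots$, where $W_i$ is a component of $M\setminus K_i$. It *lies in* a region $V$ if $GW_i\subset GV$ for some $i$. Let $\mathcal E(V)$ be the set of ends lying in $V$. These sets form a basis for a topology on $\mathcal E=\mathcal E(M)$. This is the usual space of ends of $M/G$, and it does not depend on the exhaustion. We define the open subsets

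$$
\mathcal E_u=\bigcup_{V\text{ unimodular}}\mathcal E(V),\qquad
\mathcal F(\mu)=\bigcup_{\operatorname{vol}_\mu(V)<\infty}\mathcal E(V)\ \subset\ \mathcal E_u .
$$

## 3 Existence and Classification of Equivariant Diffeomorphisms

The result we extend is the following.

> **Theorem 1** (Bose et al., 2021, Theorem 2). Suppose a compact group acts smoothly on a closed connected oriented manifold. Any two smooth positive invariant volume forms with the same integral are related by an equivariant diffeomorphism.

For general proper actions, covolume takes the place of the integral and the ends supply a second invariant. There are no others.

> **Theorem 2.** Let $G$ act smoothly and properly on $M$, and let $r\in(0,\infty]$ be non-integer.
>
> **(a)** Let $\mu,\nu$ be invariant $C^r$ volume densities. An equivariant $C^{r+1}$ isotopy carrying $\mu$ to $\nu$ exists if and only if
> $$\operatorname{vol}_\mu(M)=\operatorname{vol}_\nu(M)\qquad\text{and}\qquad\mathcal F(\mu)=\mathcal F(\nu).$$
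>
> **(b)** A pair $(m,F)$ with $m\in(0,\infty]$ occurs as $(\operatorname{vol}_\mu(M),\mathcal F(\mu))$ if and only if $F$ is an open subset of $\mathcal E_u$ and
> $$m<\infty\iff G\text{ is unimodular and }F=\mathcal E.$$

*Proof sketch.* The complete proof occupies §A and §B. We first show that a cocompactly supported change of density inside a region $W$ comes from an isotopy, subject to one integral condition if $W$ is unimodular and to no condition otherwise. We then make $\mu$ and $\nu$ agree on larger and larger cores, keeping their covolumes equal on each complementary region. We modify the two densities alternately. The maps applied to either density then have disjoint supports and glue to a diffeomorphism. For finite $r$, we first carry each density to a smooth one by a $C^{r+1}$ isotopy, working tube by tube. ∎

If $G$ and $M$ are compact, then $G$ is unimodular and $\mathcal E$ is empty, so we recover Theorem 1. The next statement answers the question of Bose et al. for probability densities.

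> **Corollary 1.** Let $\Gamma$ be any group of isometries of a connected Riemannian manifold $M$, complete or not. Any two positive $\Gamma$-invariant $C^r$ probability densities are related by a $\Gamma$-equivariant $C^{r+1}$ diffeomorphism. This includes every smooth action of a compact Lie group on a connected manifold.

*Proof.* The isometry group is a Lie group acting smoothly and properly, by the theorems of Myers–Steenrod and van Dantzig–van der Waerden. The same holds for the closure $G$ of $\Gamma$, which preserves both densities by continuity. If $\mu$ is one of them and $c$ is a cutoff, then

$$1=\int_M\int_G c(g^{-1}x)\,dg\;\mu=\Big(\int_G dg\Big)\int_M c\mu .$$

So $G$ has finite Haar measure, and is therefore compact and unimodular. Both covolumes equal $1/\int_Gdg$, and both sets $\mathcal F$ equal $\mathcal E$. Theorem 2 applies. Finally, a compact Lie group preserves a Riemannian metric, obtained by averaging. ∎

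Non-compact groups allow a behaviour with no compact counterpart.

> **Corollary 2.** For a proper action, all invariant $C^r$ volume densities are equivalent if and only if $G$ is not unimodular and $\mathcal E_u=\emptyset$. This holds whenever the identity component of $G$ is not unimodular. It also holds whenever $G$ is not unimodular and $M/G$ is compact.

*Proof.* The stated condition is exactly the one under which Theorem 2(b) allows a single pair. Every $G_W$ contains the identity component as an open subgroup, and open subgroups of unimodular groups are unimodular. A compact quotient has no ends. ∎

## 4 Constructing $G$-Residual Flows Without Padding

A *$G$-residual flow* is a finite composition of maps $x\mapsto x+h(x)$ with $h$ equivariant and $\operatorname{Lip}(h)<1$. Bose et al. study the representation of maps by such flows after doubling the dimension. To approximate densities, no extra dimensions are needed. As in their representation theorem, $h$ is not restricted to a particular network class.

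> **Proposition 1.** Let $G\subset O(n)$, let $p,q$ be positive invariant $C^r$ probability densities on $\mathbb R^n$, and let $R>0$. Some $G$-residual flow on $\mathbb R^n$ with $C^{r+1}$ layers pushes $q$ to a density equal to $p$ on $\{|x|\le R\}$. Its total variation error is therefore at most $\int_{|x|>R}p$.

*Proof.* We may assume that $G$ is closed. Let $\sigma=\chi p+(1-\chi)q$, where $\chi$ is a radial bump function equal to $1$ on the ball. Since $\int\sigma-1<\int_{|x|>R}\sigma$, there is a radial bump function $0\le\theta\le1$, supported outside the ball, with $\int\theta\sigma>\max(0,\int\sigma-1)$. Then

$$q'=\Big(1+\frac{1-\int\sigma}{\int\theta\sigma}\,\theta\Big)\sigma$$

is a positive invariant probability density. It equals $p$ on the ball and $q$ outside a compact set.

Lemma 5 in §B gives a compactly supported equivariant isotopy $\phi_t$ carrying $q$ to $q'$. Write $\phi_{(j+1)/N}\circ\phi_{j/N}^{-1}=\mathrm{id}+h_j$. Each $h_j$ is equivariant because the action is linear. For large $N$, uniform continuity gives $\|Dh_j\|_\infty<1$ for all $j$. ∎

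**Remark 1.** The ball cannot be replaced by $\mathbb R^n$. A residual flow is Lipschitz, so it cannot push a Gaussian to a density with no first moment.

## 5 Related Work

For the trivial group and smooth densities on oriented manifolds, the existence statement in Theorem 2 is due to Moser (1965) in the compact case and to Greene and Shiohama (1979) in general. Berlanga and Epstein (1981) treat measures and homeomorphisms. Yagasaki (2010) and Pelayo and Tang (2019) treat families of volume forms. These results impose no equivariance. Our scheme of balancing volumes along an exhaustion is adapted from this line of work. In the equivariant setting, the closest result is Theorem 1. Katsman et al. (2021) prove an approximation result on closed manifolds.

For unimodular groups, covolume is an instance of the orbit space measures studied by Weinstein (2009) and Crainic and Mestre (2019). Tang et al. (2013) prove a Poincaré duality, twisted by the modular function, for proper cocompact actions. The linear step in our Lemma 3 is an elementary top-degree relative of that duality.

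The gain of one derivative originates with Dacorogna and Moser (1990), and Teixeira (2017) added control of the support. Our Lemma 5 is an equivariant statement of this type. For orthogonal actions on $\mathbb R^n$, Corollary 1 already follows from the uniqueness and regularity of Brenier–McCann maps (Cordero-Erausquin and Figalli, 2019), and we do not claim that case as new. We use optimal transport only inside slices. The splitting of a map into near-identity layers in §4 follows an idea of Bartlett et al. (2018).

To our knowledge, the classification for proper actions, its dependence on the stabilizers of ends, and the optimal regularity in this generality are new.

## 6 Examples

### 6.1 Unimodular and Non-Unimodular Ends

Let the non-unimodular group $G=\mathbb R\rtimes\mathbb Z$ act on $\mathbb R^3$ by

$$(s,k)\cdot(x,y,z)=(2^kx+s,\;y+k,\;z).$$

The action is free and proper. The invariant volume densities are $2^{-y}f(y,z)\,dx\,dy\,dz$, with $f>0$ of period one in $y$. The quotient is a cylinder, and the regions $\{\pm z>i\}$ have stabilizer $G$. Hence $\mathcal E_u=\emptyset$, and all these densities are equivalent however $f$ grows or decays.

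Now remove the orbit $\mathbb R\times\mathbb Z\times\{0\}$. This creates a third end, which lies in a region with stabilizer $\mathbb R$. By Theorem 2 there are now exactly two classes. They are distinguished by whether $f$ is integrable near $(0,0)$.

### 6.2 Sharpness

**Properness.** Let $\mathbb Z$ act on the torus $\mathbb R^2/\mathbb Z^2$ by $(x,y)\mapsto(x+y,y)$, and let $\phi=(\phi^1,\phi^2)$ be an equivariant homeomorphism. The map $\phi^2$ is invariant. Irrational rotations have dense orbits, so $\phi^2=\psi(y)$ by continuity.

The circle homeomorphism $\phi^1(\cdot,y)$ conjugates the rotation by $y$ to the rotation by $\psi(y)$. Thus $\psi(y)=\pm y$, where the sign is the degree of this homeomorphism and is independent of $y$. It follows that $\phi_*(dx\,dy)$ has a uniform $y$-marginal. No invariant probability density $f(y)\,dx\,dy$ with nonconstant $f$ can be reached from $dx\,dy$.

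**Regularity.** A $C^{s+1}$ diffeomorphism pushes a smooth density to a $C^s$ density, so the exponent $r+1$ cannot be raised. The theorem fails at $r=0$ even for the trivial group: some positive continuous function on the square is not the Jacobian of any bi-Lipschitz map (Burago and Kleiner, 1998).

## 7 Conclusion

For proper actions, covolume and the set of ends of finite covolume classify invariant volume densities up to equivariant isotopy, with optimal Hölder regularity. For probability densities invariant under isometries, neither invariant is an obstruction. Non-proper actions have further obstructions of a dynamical kind, and we do not classify them.

## A Classification of Invariant Densities

### A.1 Properties of Covolume

Let $W$ be a region and $H=G_W$. For a function, density or vector field $\alpha$ on $W$, write

$$A\alpha=\int_H h_*\alpha\,dh .$$

If $\alpha$ is smooth with compact support, then $A\alpha$ is smooth and $H$-invariant with $H$-cocompact support.

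Suppose that $H$ is unimodular, so that $dh$ is invariant under inversion. Let $c\ge0$ be any Borel function with $Ac=1$. For every nonnegative or integrable density $\alpha$, Fubini's theorem gives

$$\int_W c\,A\alpha=\int_W\Big(\int_H c(hx)\,dh\Big)\alpha=\int_W\alpha .\tag{1}$$

If $c'$ is another such function and $\beta\ge0$ is invariant, then $A(c'\beta)=\beta$, so (1) gives $\int c\beta=\int c'\beta$. Thus any such $c$ computes $I_W$. We apply $I_W$ to invariant Borel densities $\beta$ with $\beta\ge0$ or $I_W(|\beta|)<\infty$.

**Lemma 1.** Let $K$ be a core. The components of $M\setminus K$ form finitely many $G$-orbits. For each component $W$, the following hold.

1. If $L$ is cocompact and disjoint from $K$, then $L\cap W$ is $G_W$-cocompact in $W$.
2. If $W$ is unimodular, $L$ is cocompact and $\beta$ is continuous and invariant on $M$, then $I_W(1_L|\beta|)<\infty$.
3. If $W$ is unimodular, so is $gW$, and $I_{gW}$ is a positive constant multiple of $I_W$ on $G$-invariant densities.
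4. Let $W$ be unimodular and let $K'\supset K$ be a core. Every component $V\subset W$ of $M\setminus K'$ is unimodular, and $I_W(1_{GV}\beta)=I_V(\beta)$. If $V_1,\dots,V_l\subset W$ represent the orbits of these components, then

$$I_W(\beta)=I_W(1_{K'}\beta)+\sum_{j=1}^l I_{V_j}(\beta).\tag{2}$$

*Proof.* Since $\partial K$ is smooth, each point of $M$ has a neighbourhood meeting at most one component. The components therefore form a locally finite family. If $K\neq\emptyset$, connectedness of $M$ forces the closure of each component to meet the cocompact set $\partial K$. So there are finitely many orbits.

For (1) and (2) of the lemma, put $H=G_W$ and write $L=GC$ with $C$ compact. Only finitely many translates $g_jW$ meet $C$, and

$$L\cap W=HC',\qquad C'=\bigcup_j g_j^{-1}(C\cap g_jW).$$

If $C\cap K=\emptyset$, each $C\cap g_jW$ is closed in $C$, so $C'$ is compact. This proves item 1. In general $C'$ is relatively compact in $M$. Compute $I_W$ with a cutoff for the action of $H$ on all of $M$. Its support meets $H\overline{C'}$ in a compact set, which proves item 2.

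For item 3, conjugation by $g$ maps $G_W$ onto $G_{gW}$ and scales Haar measure by a constant. So translation by $g$ takes a cutoff on $W$ to a constant multiple of a cutoff on $gW$.

For item 4, $G_V$ is an open subgroup of $H$, hence unimodular, and $GV\cap W=HV$. Extend a cutoff $c'$ for $G_V$ on $V$ by zero. For $x\in V$ we have $h^{-1}x\in V$ exactly when $h\in G_V$. Hence $Ac'=1_{HV}$. Applying equation (1) to $\alpha=c'\beta$ gives $I_W(1_{GV}\beta)=I_V(\beta)$. Summing over the orbits gives equation (2). ∎

By item 2, changing a continuous volume density on a cocompact set does not change which regions have finite covolume. The next lemma shows that $\mathcal F(\mu)$ determines these regions.

**Lemma 2.** $\operatorname{vol}_\mu(W)<\infty$ if and only if $W$ is unimodular and $\mathcal E(W)\subset\mathcal F(\mu)$.

*Proof.* The forward implication holds by definition. Suppose that $W$ is unimodular with infinite covolume. Repeated use of (2) gives components $W_i$ of $M\setminus K_i$, for all large $i$, with $W\supset W_i\supset W_{i+1}$ and $\operatorname{vol}_\mu(W_i)=\infty$. They define an end $e\in\mathcal E(W)$. Any region in which $e$ lies contains a translate of $W_i$ for all large $i$. By Lemma 1 that region has infinite covolume. So $e\notin\mathcal F(\mu)$. ∎

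### A.2 Necessity in Theorem 2(a)

Let $\phi_t$ carry $\mu$ to $\nu$. Let $W$ be a unimodular component of $M\setminus K$, and let $c$ be a cutoff for the action of $G_W$ on $M$. By equivariance, $c\circ\phi_1$ also has average $1$.

Taking $W=M$ gives $\operatorname{vol}_\nu(M)=\int(c\circ\phi_1)\mu=\operatorname{vol}_\mu(M)$ when $G$ is unimodular. Otherwise both covolumes are infinite.

For general $W$, the set $L=\bigcup_t\phi_t^{-1}(K)$ is cocompact. If $x\in W\setminus L$, the path $\phi_t(x)$ avoids $K$, so $\phi_1(x)\in W$. Therefore

$$\operatorname{vol}_\mu(W)=I_W(1_L\mu)+\int_{W\setminus L}(c\circ\phi_1)\mu\le I_W(1_L\mu)+\operatorname{vol}_\nu(W).$$

The first term on the right is finite by Lemma 1. Hence $\mathcal F(\nu)\subset\mathcal F(\mu)$. The inverse isotopy gives the other inclusion. ∎

### A.3 Sufficiency in Theorem 2(a) for $r=\infty$

All densities and isotopies in this subsection are smooth.

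**Lemma 3.** Let $W$ be a region and $H=G_W$. Let $\mu$ and $\mu+\beta$ be $H$-invariant volume densities on $W$, where $\beta$ has $H$-cocompact support in $W$. If $H$ is unimodular, assume that $I_W(\beta)=0$. Then an $H$-equivariant isotopy of $W$ with $H$-cocompact support carries $\mu$ to $\mu+\beta$.

*Proof.* We first find a compactly supported density $\alpha$ on $W$ with

$$A\alpha=\beta,\qquad\int_W\alpha=0 .$$

For a cutoff $c$, the density $c\beta$ has compact support and $A(c\beta)=\beta$. If $H$ is unimodular, take $\alpha=c\beta$.

If $H$ is not unimodular, right translation by some $h\in H$ rescales Haar measure. So there is a constant $\kappa\ne1$ with $A\circ h_*=\kappa A$. Choose a compactly supported density $\alpha_0$ of integral $1$, and put $\gamma=h_*\alpha_0-\kappa\alpha_0$. Then $A\gamma=0$ and $\int\gamma=1-\kappa$. We take

$$\alpha=c\beta-\frac{\int c\beta}{1-\kappa}\,\gamma .$$

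On a connected manifold, a compactly supported density of integral zero is the differential of a compactly supported twisted form (Bott and Tu, 1982, §7). Equivalently, $\alpha=\mathcal L_w\mu$ for a compactly supported vector field $w$. Since $\mu$ is invariant, $v=Aw$ satisfies $\mathcal L_v\mu=\beta$.

We finish with Moser's argument. Put $\mu_t=\mu+t\beta>0$ and $v_t=-(\mu/\mu_t)v$, so that $\mathcal L_{v_t}\mu_t=-\beta$. The fields $v_t$ are invariant and supported in $HC$ for one compact set $C\subset W$. Trajectories starting in $C$ exist for a uniform positive time, whatever the initial time. By invariance the same holds on $HC$, and all other points are stationary. So the flow $\phi_t$ exists on $[0,1]$ and consists of equivariant diffeomorphisms. Finally,

$$\frac{d}{dt}\phi_t^*\mu_t=\phi_t^*(\mathcal L_{v_t}\mu_t+\beta)=0,$$

so $(\phi_1)_*\mu=\mu+\beta$. ∎

This isotopy extends to a $G$-equivariant isotopy of $M$ supported in the closed set $GC$. Put $\phi_t(gx)=g\phi_t(x)$ for $x\in W$, and use the identity outside $GW$.

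Say that $\mu$ and $\nu$ are *matched along* a core $K$ if $\mu=\nu$ near $K$ and $\operatorname{vol}_\mu(W)=\operatorname{vol}_\nu(W)$ for every component $W$ of $M\setminus K$.

**Lemma 4.** Suppose that $\mathcal F(\mu)=\mathcal F(\nu)$ and that $\mu,\nu$ are matched along $K$. Let $K'\supset K$ be a core. Then an equivariant isotopy with cocompact support in $M\setminus K$ carries $\mu$ to a density that is matched with $\nu$ along $K'$.

*Proof.* By Lemma 2, $\mu$ and $\nu$ have the same regions of finite covolume. Call these regions *finite*.

We use the following operation. Let $\sigma$ be an invariant volume density, $V$ a unimodular region, and $a>-\operatorname{vol}_\sigma(V)$ a real number. By monotone convergence, some smooth invariant $\theta:M\to[0,1]$ with cocompact support in $GV$ satisfies $I_V(\theta\sigma)>\max(0,-a)$. Then

$$\sigma'=\Big(1+\frac{a\,\theta}{I_V(\theta\sigma)}\Big)\sigma$$

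is positive, and $I_V(\sigma'-\sigma)=a$. We call the replacement of $\sigma$ by $\sigma'$ *adding $a$ in $V$*.

Start with $\sigma=\chi\nu+(1-\chi)\mu$, where the invariant function $\chi:M\to[0,1]$ has cocompact support and equals $1$ near $K'$. Then $\sigma=\nu$ near $K'$, and $\sigma-\mu$ has cocompact support in $M\setminus K$. Additions in components of $M\setminus K'$ preserve both properties.

Choose one $V$ from each orbit of finite components of $M\setminus K'$, and add $\operatorname{vol}_\nu(V)-\operatorname{vol}_\sigma(V)$ in $V$. This is allowed because $\operatorname{vol}_\nu(V)>0$. The other components have infinite covolume for both densities. By item 3 of Lemma 1, $\sigma$ and $\nu$ are now matched along $K'$.

Next choose one $W$ from each orbit of components of $M\setminus K$. There are three cases.

- *$W$ is finite.* Equation (2) gives $\operatorname{vol}_\sigma(W)=\operatorname{vol}_\nu(W)$, which equals $\operatorname{vol}_\mu(W)$ by hypothesis. So $I_W(\sigma-\mu)=0$.
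- *$W$ is unimodular but not finite.* By (2), it contains a unimodular component $V$ of $M\setminus K'$ with infinite covolume. Add the real number $-I_W(\sigma-\mu)$ in $V$. By item 4 of Lemma 1, we then have $I_W(\sigma-\mu)=0$. This preserves the matching along $K'$ and changes nothing outside $GW$.
- *$W$ is not unimodular.* No adjustment is needed.

By item 1 of Lemma 1, we can apply Lemma 3 to $\beta=\sigma-\mu$ on each chosen $W$. Extending these finitely many isotopies to $M$ and composing them carries $\mu$ to $\sigma$. ∎

*Proof of sufficiency.* Equality of the total covolumes says that $\mu_0=\mu$ and $\nu_0=\nu$ are matched along $L_0=\emptyset$. We inductively construct cores $L_i$, pairs $(\mu_i,\nu_i)$ matched along $L_i$, and cocompact sets $S_i$.

At step $i\ge1$, choose a core

$$L_i\supset K_i\cup L_{i-1}\cup S_1\cup\dots\cup S_{i-1}.$$

Apply Lemma 4 to $L_{i-1}\subset L_i$. If $i$ is odd, move $\mu_{i-1}$ and keep $\nu_{i-1}$. If $i$ is even, do the reverse. Let $S_i\subset M\setminus L_{i-1}$ be a cocompact set supporting the isotopy. The sets $\mathcal F$ do not change, so the induction continues.

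The family $(S_i)$ is locally finite because $S_i$ misses $K_{i-1}$. If $j\le i-2$, then $S_j\subset L_{i-1}$, so $S_i\cap S_j=\emptyset$. The odd steps therefore glue to an equivariant isotopy $\phi_t$, and the even steps glue to an equivariant isotopy $\psi_t$.

Steps after the $i$-th do not affect $L_i$. On $L_i$ we thus have

$$(\phi_1)_*\mu=\mu_i=\nu_i=(\psi_1)_*\nu .$$

The $L_i$ exhaust $M$, so $\psi_t^{-1}\circ\phi_t$ carries $\mu$ to $\nu$. ∎

### A.4 Proof of Theorem 2(b)

The conditions are necessary by the definition of $\mathcal F(\mu)$ and by Lemma 2 with $W=M$.

Conversely, let $F\subset\mathcal E_u$ be open. For each $i\ge0$, choose representatives of the finitely many orbits of unimodular components of $M\setminus K_i$, and say that they have *level* $i$. List all of them as $V_1,V_2,\dots$.

Take a smooth invariant volume density $\lambda$, for example the $G$-average of a cutoff times any smooth volume density. Take also a locally finite invariant partition of unity $(\chi_j)$ with cocompact supports. By Lemma 1, there are $\varepsilon_j>0$ with $\varepsilon_jI_{V_k}(\chi_j\lambda)\le2^{-j}$ for all $k\le j$. Then $\mu_0=\sum_j\varepsilon_j\chi_j\lambda$ gives finite covolume to every $V_k$.

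For each $l$ with $\mathcal E(V_l)\not\subset F$, choose a nonzero smooth invariant density $\omega_l\ge0$ with cocompact support in $GV_l$. Scale it so that $I_{V_k}(\omega_l)\ge1$ whenever $V_l\subset GV_k$ and the level of $V_k$ is at most that of $V_l$. There are only finitely many such $k$. Put

$$\mu=\mu_0+\sum_l\omega_l .$$

The sum is locally finite because the terms of level $i$ vanish on $K_i$.

If $e\in F$, then $e$ lies in some $V_k$ with $\mathcal E(V_k)\subset F$. Every $\omega_l$ of equal or higher level vanishes on $V_k$, since otherwise $\mathcal E(V_l)\subset\mathcal E(V_k)\subset F$. The remaining terms are finitely many and cocompactly supported. So $\operatorname{vol}_\mu(V_k)<\infty$ and $e\in\mathcal F(\mu)$.

If $e\notin F$, consider any $V_k$ in which $e$ lies. At each higher level, $e$ lies in some $V_l\subset GV_k$, and $\omega_l$ contributes at least $1$ to $\operatorname{vol}_\mu(V_k)$. So every such $V_k$ has infinite covolume, and Lemma 1 gives $e\notin\mathcal F(\mu)$.

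Thus $\mathcal F(\mu)=F$. By Lemma 2, $\operatorname{vol}_\mu(M)$ is finite exactly when $G$ is unimodular and $F=\mathcal E$. In that case a constant multiple of $\mu$ has any prescribed finite covolume. ∎

## B Optimal Regularity of the Equivariant Map

### B.1 Linear Actions of Compact Groups

We use three published results, stated for finite non-integer $r$.

**Optimal transport** (Brenier, 1991; Caffarelli, 1992; see also Cordero-Erausquin and Figalli, 2019). Consider $C^r$ densities of equal mass on two open balls, each bounded above and away from zero. There is a unique gradient of a convex function pushing the first to the second. It is a $C^{r+1}$ diffeomorphism between the open balls.

**The divergence equation** (Costabel and McIntosh, 2010). If $h\in C^r(\mathbb R^d)$ has integral zero and is supported in a closed ball $D$, then $h=\operatorname{div}u$ for some $u\in C^{r+1}(\mathbb R^d;\mathbb R^d)$ supported in $D$. The solution is given by Bogovskiĭ's operator, which preserves support in $D$ and is pseudodifferential of order $-1$.

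**Local surjectivity** (Graves, 1950). If a $C^1$ map between Banach spaces has surjective derivative at a point, it maps every neighbourhood of that point onto a neighbourhood of the image point.

**Lemma 5.** Let $r\in(0,\infty]$ be non-integer, and let a compact Lie group $Q$ act orthogonally on $\mathbb R^d$. Let $f_0,f_1$ be positive invariant $C^r$ functions whose difference has compact support and integral zero. Then a compactly supported equivariant $C^{r+1}$ isotopy carries $f_0\,dv$ to $f_1\,dv$.

*Proof.* The case $d=0$ is trivial, and the case $r=\infty$ follows from Lemma 3. So let $d\ge1$ and $r<\infty$.

Put $f_t=(1-t)f_0+tf_1$. Call $s,t\in[0,1]$ equivalent if an isotopy of the required kind carries $f_t\,dv$ to $f_s\,dv$. Since $[0,1]$ is connected, it suffices to show that each class is open.

Fix $s$. Let $B$ be an open ball centred at $0$ that contains the support of $f_1-f_0$. Let $T:B\to B'$ be the optimal map from $f_s\,dv$ to Lebesgue measure on the centred ball $B'$ of the same mass. For $g\in Q$, the map $g^{-1}Tg$ is also the gradient of a convex function and transports the same measures. By uniqueness, $T$ is equivariant. Moreover,

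$$T_*(f_t\,dv)=\big(1+(t-s)h\big)\,dv,\qquad h=\frac{f_1-f_0}{f_s}\circ T^{-1}.$$

The function $h$ is invariant and $C^r$, has integral zero, and is supported in a closed centred ball $D\subset B'$.

Let $\mathcal X$ be the Banach space of equivariant $C^{r+1}$ maps $\mathbb R^d\to\mathbb R^d$ supported in $D$. Let $\mathcal Y$ be the Banach space of invariant $C^r$ functions supported in $D$ with integral zero. If $u\in\mathcal X$ and $\|Du\|_\infty<1$, then $\mathrm{id}+u$ is a diffeomorphism equal to the identity outside $D$. By change of variables,

$$N(u)=\det(I+Du)-1$$

lies in $\mathcal Y$. The map $N$ is a continuous polynomial with $N(0)=0$, and its derivative at $0$ is $\operatorname{div}:\mathcal X\to\mathcal Y$. This derivative is surjective: solve the divergence equation and average the solution over $Q$.

By local surjectivity, for $t$ near $s$ there is $u\in\mathcal X$ with $\|Du\|_\infty<1$ and $N(u)=(t-s)h$. Thus $\mathrm{id}+u$ pushes $(1+(t-s)h)\,dv$ to $dv$. The maps

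$$T^{-1}\circ(\mathrm{id}+\tau u)\circ T,\qquad\tau\in[0,1],$$

equal the identity outside the compact set $T^{-1}(D)\subset B$. Extended by the identity, they form an equivariant $C^{r+1}$ isotopy carrying $f_t\,dv$ to $f_s\,dv$. ∎

### B.2 Smoothing an Invariant Density

**Lemma 6.** Every invariant $C^r$ volume density $\mu$ on $M$ is carried to a smooth one by an equivariant $C^{r+1}$ isotopy.

*Proof.* First consider one tube $U=G\times_Q\mathbb R^d$. The quotient map $\pi:G\times\mathbb R^d\to U$ is a proper submersion, so $\omega=\pi_*(dg\otimes dv)$ is a smooth invariant volume density. Every invariant $C^r$ density on $U$ has the form

$$f\omega=\pi_*(dg\otimes f\,dv)$$

for a $Q$-invariant $C^r$ function $f$ on $\mathbb R^d$. If a $Q$-equivariant diffeomorphism $\psi$ pushes $f\,dv$ to $f'\,dv$, then $[g,v]\mapsto[g,\psi(v)]$ is $G$-equivariant, has the same regularity, and pushes $f\omega$ to $f'\omega$. So the isotopies of Lemma 5 induce equivariant isotopies of $M$ with cocompact support in $U$.

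Put $K_{-1}=\emptyset$ and $O_i=\operatorname{int}K_{i+1}\setminus K_{i-2}$ for $i\ge1$. Cover the cocompact set $K_i\setminus\operatorname{int}K_{i-1}$ by finitely many tubes contained in $O_i$. Together these tubes form a locally finite cover $(U_j)$ of $M$. Let $(\chi_j)$ be a subordinate invariant partition of unity. Each $\chi_j$ has cocompact support in $U_j$, so $\chi_j\mu=f_j\omega_j$ with $f_j\ge0$ compactly supported in the slice.

In each slice choose a smooth, compactly supported, radial probability density $\rho_j$ that is positive near $0$. Define

$$\mu_j=f_j\,\omega_j,\qquad\mu_j'=(f_j*\rho_j)\,\omega_j .$$

The function $f_j*\rho_j$ is smooth, nonnegative, invariant and compactly supported. It has the same integral as $f_j$ and is positive wherever $f_j$ is. For every set $J$ of indices,

$$\mu^J=\sum_{j\in J}\mu_j'+\sum_{j\notin J}\mu_j$$

is therefore an invariant $C^r$ volume density. By Lemma 5, an equivariant isotopy with cocompact support in $U_j$ carries $\mu^J$ to $\mu^{J\cup\{j\}}$.

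Composing finitely many such isotopies replaces all the terms assigned to one set $O_i$, with cocompact support in $O_i$. The sets $O_i$ with $i$ in a fixed residue class modulo $3$ are disjoint and locally finite. Their isotopies can therefore be glued. After three rounds, one for each residue class, $\mu$ has been carried to the smooth density $\sum_j\mu_j'$. ∎

### B.3 Completion of the Proof of Theorem 2

Necessity in (a) and all of (b) were proved in §A for every admissible $r$. For sufficiency, let $\mu,\nu$ be invariant $C^r$ volume densities with the same invariants. Lemma 6 carries them to smooth densities $\tilde\mu,\tilde\nu$. By §A.2 these still have the same invariants, so §A.3 gives a smooth equivariant isotopy carrying $\tilde\mu$ to $\tilde\nu$. Composing the isotopies $\mu\to\tilde\mu\to\tilde\nu\to\nu$ gives the required equivariant $C^{r+1}$ isotopy. ∎
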